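# The Price of Small Training Error: Stationary Points of Weight Decay in Shallow Univariate ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joshi, Vardi and Srebro showed that the minimum-norm univariate ReLU interpolator of noisy data overfits in a tempered way in $L_p$ for $p<2$, and catastrophically for $p\ge2$. Training with weight decay neither interpolates nor is guaranteed to find a global minimum. We ask which of these two idealizations the catastrophe needs, and show that it needs neither. Our bounds hold simultaneously for all stationary points, at all widths and all strengths of weight decay. Every stationary point is tempered for $p<2$. Under $\mathcal N(0,\sigma^2)$ noise, every stationary point with training error $\tau\ge1/n$ has square risk at least $\frac2\pi\sigma^2\log\frac1\tau$ to leading order, and this constant is optimal. Global minimizers pay twice as much, until their risk saturates at $\frac2\pi\sigma^2\log n$. This last value is the exact asymptotic risk of the minimum-norm interpolator, and no stationary point is asymptotically worse.

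## 1 Introduction

Fitting noisy labels may leave the risk optimal, bounded or divergent. Mallinar et al. (2022) call these outcomes *benign*, *tempered* and *catastrophic*. Joshi, Vardi and Srebro (2024) determined the outcome for the network
$$f(x)=\sum_{j\ge1}a_j(w_jx+b_j)_++a_0x+b_0$$
that interpolates $n$ noisy samples with the smallest norm of $\theta=(a_j,w_j,b_j)_{j\ge1}$. Between two close pairs of inputs this network forms a tall spike. The spikes leave the $L_p$ risk bounded for $p<2$ and make it diverge for $p\ge2$.

Their result concerns the exact global solution of an interpolation problem. A learner would instead fix a finite width and a parameter $\lambda>0$, and run a local method on
$$J_\lambda=\sum_{k=1}^n(f(x_k)-y_k)^2+\lambda\|\theta\|^2. \tag{1}$$

One might expect the catastrophe to disappear. A spike has the same total variation of slope as the linear spline beneath it, and is preferred only because of a tiny saving in the biases. Close pairs are also the most expensive points to fit, so weight decay should give them up first. On the other hand, a poor stationary point might be far worse than the minimizer. *What is the risk of the networks at which training can stop, and how does it depend on their training error?*

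**Noisy data.** The samples are i.i.d., with $x$ uniform on $[0,1]$ and $y=f^*(x)+\epsilon$. The target $f^*$ is $G$-Lipschitz. The noise is independent of $x$, centered, not identically zero, and satisfies $\mathbb E\exp(\epsilon^2/4\sigma^2)\le2$. We write
$$\mathcal R_p(f)=\int_0^1|f-f^*|^p,\qquad \tau(f)=\frac1n\sum_k(f(x_k)-y_k)^2 .$$
The population square loss is $\mathcal R_2+\mathbb E\epsilon^2$. The noise enters our sharp results through its mean absolute difference
$$\mu=\mathbb E|\epsilon-\epsilon'|,$$
where $\epsilon'$ is an independent copy. For $\mathcal N(0,\sigma^2)$ noise, $\mu^2=4\sigma^2/\pi$.

### 1.1 Our Contribution

**The threshold $p=2$ holds at every stationary point.** All stationary points have bounded $L_p$ risk for $p<2$ (Theorem 1). To leading order, all of them satisfy
$$\mathcal R_2\ \ge\ \tfrac12\mu^2\log\min\{1/\tau,\,n\}$$
(Theorem 2). Overfitting is therefore catastrophic as soon as the training error tends to zero, however slowly.

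**Global minimizers vs. other stationary points.** We find the square risk along the whole regularization path. To leading order it is $\mu^2\log\min\{1/\tau,\sqrt n\}$, and at every $\lambda$ the global minimizer is a worst stationary point (Theorems 3 and 4). Some stationary points that are not global minimizers reach the same training error with half the risk (Theorem 5). For $0<\beta<1$ the results give the following picture.

| Network | Training error | Limit of $\mathcal R_2\big/(\frac12\mu^2\log n)$ |
|---|---|---|
| Best stationary point | at most $n^{-\beta}$ | $\beta$ |
| Global minimizer of (1) | $n^{-\beta+o(1)}$ | $\min\{2\beta,1\}$ |
| Min-norm interpolator | $0$ | $1$, the largest possible |

**Discussion and takeaways.** The spikes are forced by the first-order conditions alone, so narrow networks and local optimization do not avoid them. A stationary point avoids a tall spike only by failing to fit a nearby label. Better optimization is of no help: the global minimizer gives up close pairs whether or not they would have produced a spike.

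Our proofs use exact stationarity, penalized biases and the free skip connection. They do not cover gradient descent without weight decay.

**Comparison with earlier work.** Joshi et al. treat the min-norm interpolator only. They prove divergence without a rate, for $f^*=0$ and Gaussian noise. Their upper bound for $p<2$ allows heavier-tailed noise than ours. We take from them the spike configuration and its analysis through exponential spacings.

Stationary points of univariate networks have been studied in classification. Safran, Vardi and Lee (2022) bound their number of linear regions, and Kornowski, Yehudai and Shamir (2023) prove tempered overfitting for the $0$–$1$ loss, which does not see spike heights. Drabik et al. (2026) show that a skip connection makes all KKT points of the margin problem globally optimal. Like them, we use the skip connection to reverse neurons.

In regression, Mammen and van de Geer (1997) and Qiao et al. (2024) obtain rates when a penalty or a large step size prevents the noise from being fitted. Ghosh and Belkin (2023) prove a trade-off between training and test error for linear predictors.

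## 2 Review: Min-Norm Networks and Stationary Points

Sort the inputs as $x_1<\dots<x_n$ and call $[x_i,x_{i+1}]$ *cell $i$*. Put $x_0=0$, $x_{n+1}=1$ and $\ell_i=x_{i+1}-x_i$. For a network $f$, let $z_k=f(x_k)$ be its fitted values, $r_k=y_k-z_k$ its residuals, and $d_k=(z_{k+1}-z_k)/\ell_k$ its chord slopes.

Extending Savarese et al. (2019), Boursier and Flammarion (2023) showed that the least value of $\frac12\|\theta\|^2$ representing $f$ is $\int\rho\,|f''|$, where $\rho(t)=\sqrt{1+t^2}$. They also showed that the min-norm interpolator is unique. We denote it by $\hat f_0$. For $\lambda>0$, $\hat f_\lambda$ denotes any minimizer of (1) over all widths.

**Definition 2.1.** For $\lambda\ge0$, a network of any finite width is *$\lambda$-stationary* if there are $\nu\in\mathbb R^n$ and subgradients $\chi_{kj}\in[0,1]$ of the ReLU at $w_jx_k+b_j$ such that, for all $j\ge1$,
$$r=\lambda\nu,\qquad \sum_k\nu_k(x_k,1)=0,\qquad a_j=\sum_k\nu_k(w_jx_k+b_j)_+,\qquad (w_j,b_j)=a_j\sum_k\chi_{kj}\nu_k(x_k,1). \tag{2}$$
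Let $\mathcal F_\lambda$ be the set of functions computed by such networks, and let $\mathcal F=\bigcup_{\lambda\ge0}\mathcal F_\lambda$.

For $\lambda=0$ these are the KKT conditions of min-norm interpolation. For $\lambda>0$ they hold at every Clarke critical point of (1), by the chain rule. This covers all local minima and, under standard conditions, the limit points of the stochastic subgradient method (Davis et al., 2020).

By (2), $\langle r,z\rangle=\lambda\sum_{j\ge1}a_j^2\ge0$. Hence
$$\|r\|^2\le\langle r,y\rangle\qquad\text{and}\qquad\|r\|^2+\|z\|^2\le\|y\|^2. \tag{3}$$

Below, "w.h.p." means with probability tending to one as $n\to\infty$. Constants may depend on $f^*$ and the noise law unless they are called universal. They never depend on $n$, $\lambda$ or the network.

## 3 Warm up: the size of an ideal spike

Let $(X_k,\epsilon_k)_{k\in\mathbb Z}$ be i.i.d., with $X_k\sim\mathrm{Exp}(1)$ independent of $\epsilon_k$. We realize the sample by setting $\ell_k=X_k/\Gamma$, where $\Gamma=X_0+\dots+X_n$, and $y_k=f^*(x_k)+\epsilon_k$. In deterministic estimates we assume that $n$ is large, $|\Gamma-n|\le n^{2/3}$ and $\max_k\ell_k\le3\log n/n$. These conditions hold w.h.p.

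Write $\Delta_k=\epsilon_{k+1}-\epsilon_k$ and $\phi(u,v)=uv/(u+v)$, with $\phi(0,0)=0$. A tent over cell $i$ with slopes $\Gamma u$ and $-\Gamma v$ has height $X_i\phi(u,v)$. A tent of height $H$ has mean $p$-th power $H^p/(p+1)$. Extending the noise chords of the two neighboring cells therefore gives a spike of height
$$H_i=X_i\,\phi(A_i,A_i')\,\mathbf 1\{\Delta_{i-1}\Delta_{i+1}<0\},\qquad A_i=\frac{|\Delta_{i-1}|}{X_{i-1}},\quad A_i'=\frac{|\Delta_{i+1}|}{X_{i+1}} .$$

Let $\mathbb P_i$ denote probability conditional on all variables except $X_{i\pm1}$. When $\Delta_{i-1}\Delta_{i+1}<0$, the event $H_i>u$ is the triangle
$$\frac{X_{i-1}}{|\Delta_{i-1}|}+\frac{X_{i+1}}{|\Delta_{i+1}|}<\frac{X_i}{u}.$$
Its area is $B_i/u^2$, where $B_i=\frac12X_i^2(-\Delta_{i-1}\Delta_{i+1})_+$. The joint density of $X_{i\pm1}$ is at most one, so
$$\mathbb P_i(H_i>u)\le B_i/u^2,\qquad \mathbb E[X_iB_i]=\tfrac12\cdot6\cdot2(\mu/2)^2=\tfrac32\mu^2. \tag{4}$$

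Spikes up to height $h$ should thus contribute $\mu^2\log h$ to the square risk. We will need this uniformly in $h$. Put
$$D_i=1+X_i\Delta_{i-1}^2,\qquad Y_i^h=X_i\min\{H_i,hD_i\}^2 .$$

**Lemma 3.1.** For $h\ge2$, $\mathbb EY_i^h\le3\mu^2\log h+C$. Suppose $0\le\tilde Y_i^h\le Y_i^h$, where $\tilde Y_i^h$ is a fixed function of $h$ and $(X_{i+k},\epsilon_{i+k})_{|k|\le3}$. Then for every $\delta>0$, w.h.p.,
$$\Big|\frac1n\sum_i\tilde Y_i^h-\mathbb E\tilde Y_0^h\Big|\le\delta\log h\qquad\text{for all dyadic }h\in[2,2\sqrt{n\log n}].$$
The sum may run over any fixed range of $n-O(1)$ consecutive indices.

*Proof.* Integrating (4) gives
$$\mathbb EY_i^h\le\mathbb E\big[X_i(1+2B_i\log(hD_i))\big],\qquad \mathbb E(Y_i^h)^2\le2h^2\,\mathbb E[X_i^2B_iD_i^2].$$
The first bound proves the first claim. The summands have bounded range of dependence. By Chebyshev's inequality, the failure probability is therefore at most $\sum_hCh^2/(n\delta^2\log^2h)=O(1/\log n)$. ∎

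## 4 Stationary points with random data

### 4.1 Characterizing stationary points

The lemmas of this subsection are deterministic and are proved in Appendix A. As in the convex theory of these networks (Ergen and Pilanci, 2021; Debarre et al., 2022), we use the dual function
$$\eta(t)=\sum_k\nu_k(x_k-t)_+ .$$
It is affine on each cell, vanishes outside $(x_1,x_n)$, and has slope jump $\nu_k$ at $x_k$. Let $T_t(\xi)=(1+t\xi)/\rho(t)$ be the tangent to $\rho$ at $t$. For distinct $t,\xi\in[0,1]$ we have $1/\sqrt2\le T_t(\xi)<\rho(\xi)$. Convex kinks have sign $+1$ and concave kinks have sign $-1$.

**Lemma 4.1.** Let $f\in\mathcal F$ have a kink of sign $s$ at $t$. There is $\chi^t\in[0,1]^n$, equal to $0$ where $x_k<t$ and to $1$ where $x_k>t$, such that
$$\sum_k\chi^t_k\nu_k(x_k-\xi)=sT_t(\xi)\qquad\text{for all }\xi. \tag{5}$$
All kinks lie in $[x_2,x_{n-1}]$. A kink interior to a cell is the only kink in the closed cell. If $t\in(x_{k-1},x_{k+1})$, then $s\eta(x_k)\ge1/\sqrt2$.

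Equation (5) says exactly that $s\eta(t)=\rho(t)$ and that $s\rho'(t)$ lies between the one-sided derivatives of $\eta$ at $t$. Global minimizers satisfy more.

**Lemma 4.2.** For every $\lambda\ge0$, $\hat f_\lambda$ exists and is $\lambda$-stationary with $|\eta|\le\rho$.

More generally, let $\lambda>0$ and let $K$ be $\mathbb R$ minus finitely many bounded open intervals. Then (1) has a minimizer among networks whose neurons have their breakpoints in $K$. With $\nu=r/\lambda$, it satisfies $|\eta|\le\rho$ on $K$, and $s\eta(t)=\rho(t)$ for each nonzero neuron with breakpoint $t$ and sign $s$. It is $\lambda$-stationary if each such $t$ is a local maximum of $s\eta-\rho$.

At a general stationary point the bound $|\eta|\le\rho$ fails, and the norm need not be minimal in any sense. The next lemma shows that spikes are forced nevertheless. For $\hat f_0$ it is due to Boursier and Flammarion (2023).

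**Lemma 4.3.** Let $f\in\mathcal F$ satisfy $d_{i-2}<d_{i-1}$, $\ d_{i-1}>d_i>d_{i+1}$ and $d_{i+1}<d_{i+2}$. Then on cell $i$,
$$f(x)=\min\{z_i+d_{i-1}(x-x_i),\ z_{i+1}+d_{i+1}(x-x_{i+1})\}.$$

For upper bounds, Hanin (2021) and Joshi et al. confine the interpolator between extended chords of the data. When $f$ does not interpolate, its own chords are unknown. We replace them by least-squares lines of the data.

For weights $\omega\ge0$, let $W=\sum_k\omega_k$, let $\bar x$ be the weighted mean of the inputs, and let $S=\sum_k\omega_k(x_k-\bar x)^2$. Write $P_\omega v$ for the weighted least-squares line through the points $(x_k,v_k)$.

**Lemma 4.4.** Let $f\in\mathcal F_\lambda$, and let $t$ be a concave kink or $+\infty$. Let $t_0$ be the last convex kink before $t$, or $-\infty$ if there is none. Put $\omega=\chi^{t_0}-\chi^t$, where $\chi^{-\infty}=1$ and $\chi^{+\infty}=0$. Then $\omega$ has at least two nonzero entries. If $k$ is the last of them, then
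$$f'(t^-)\le(P_\omega y)'-\frac{\lambda}{\sqrt2\,S}\mathbf 1\{t<\infty\},\qquad z_k\le P_\omega y(x_k).$$

Lemmas 4.3 and 4.4 also apply to $-f$ with labels $-y$. Lemma 4.4 has a mirror version for windows to the right of $t$, proved identically in the coordinate $1-x$.

### 4.2 Tempered overfitting for $L_p$ with $p\in[1,2)$

**Theorem 1.** There is a universal $C$ such that for every $p\in[1,2)$, w.h.p., all $f\in\mathcal F$ satisfy
$$\mathcal R_p(f)\le\frac{C}{2-p}\big(\sigma^2+\tau(f)\big)^{p/2}.$$

By (3), $\tau$ is bounded on $\mathcal F$ w.h.p. It has to appear in the bound because the best affine fit is stationary.

The proof, in Appendix B, rests on Lemma 4.4. A least-squares line through three or more points is steep much less often than a chord. Consequently no stationary point overshoots in cell $i$ by more than $H_i$ plus a square-integrable error.

### 4.3 Catastrophic overfitting for $L_p$ with $p\ge2$

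Write $\log_+=\max\{\log,0\}$ and
$$L(u)=\log_+\min\{1/u,\sqrt n\}.$$

**Theorem 2.** For every $\delta>0$ there is $C_\delta$ such that, w.h.p., all $f\in\mathcal F$ satisfy
$$\mathcal R_2(f)\ge\big(\tfrac12\mu^2-\delta\big)\log_+\min\{1/\tau(f),\,n\}-C_\delta .$$

Since $\mathcal R_p\ge\mathcal R_2^{p/2}$ for $p\ge2$, all these risks diverge when the training error vanishes.

The reason is a count. By (4), about $n/h^2$ cells call for a spike of height $h$. By Lemma 4.3, each can be avoided only at a constant cost in squared residuals. A budget of $n\tau$ therefore leaves most spikes below height $\tau^{-1/2}$ in place. Appendix C gives the proof.

**Theorem 3.** For every $\delta>0$ there is $C_\delta$ such that, w.h.p., for all $\lambda\ge0$ and all $f\in\mathcal F_\lambda$,
$$\mathcal R_2(f)\le(\mu^2+\delta)L(n\lambda)+C_\delta .$$

Here the term $\lambda/(\sqrt2S)$ in Lemma 4.4 caps the spikes at a height of order $1/(n\lambda)$.

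## 5 Global minimizers and the best stationary points

Theorems 2 and 3 are both sharp, and they are attained by different networks.

**Theorem 4.** For every $\delta>0$ there is $C_\delta$ such that, w.h.p., for all $\lambda\ge0$ and every global minimizer $\hat f_\lambda$,
$$\big|\mathcal R_2(\hat f_\lambda)-\mu^2L\big|\le\delta L+C_\delta$$
holds both with $L=L(n\lambda)$ and with $L=L(\tau(\hat f_\lambda))$. In particular, $\mathcal R_2(\hat f_0)/\log n\to\mu^2/2$ in probability.

Along the regularization path, then, the square risk diverges if and only if the training error vanishes. The full risk of the interpolator is already reached at training error $n^{-1/2}$.

**Theorem 5.** For every $\beta\in(0,1)$, in probability,
$$\frac1{\log n}\inf\{\mathcal R_2(f):f\in\mathcal F,\ \tau(f)\le n^{-\beta}\}\longrightarrow\frac{\beta\mu^2}2 .$$

The factor of two between these theorems reflects the two close pairs that a spike needs. To remove the spikes above height $h$, the global minimizer gives up about $n/h$ pairs, although only about $n/h^2$ of them border such a spike. Appendix D constructs stationary points that give up only the neighborhoods of the spikes.

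## Appendix A. Proofs for Section 4.1

**Proof of Lemma 4.1.** Consider a nonzero neuron $(a,w,b)$. By (2), $a\ne0$. Pairing the last equation of (2) with $(w,b)$ gives $w^2+b^2=a^2$. Also $w\neq0$: otherwise the subgradients would be constant in $k$, and (2) would give $b=0$. With $t=-b/w$ and $s=\operatorname{sign}a$, we obtain
$$\sum_k\chi_{kj}\nu_k(x_k,1)=s\operatorname{sign}(w)\,\frac{(1,-t)}{\rho(t)} .$$
Take $\chi^t_k=\chi_{kj}$ if $w>0$, and $\chi^t_k=1-\chi_{kj}$ if $w<0$. Using $\sum_k\nu_k(x_k,1)=0$ and pairing with $(1,-\xi)$ gives (5).

In particular $s\eta(t)=\rho(t)$. So $t\in(x_1,x_n)$, and neurons with the same breakpoint have the same sign and cannot cancel.

If $t$ is interior to a cell, then (5) says that $s\eta=T_t$ on the closed cell. Hence $1/\sqrt2\le s\eta<\rho$ there, except at $t$. This excludes other kinks in the cell and gives the bound at its endpoints. It also excludes the first and last cells, because $\eta(x_1)=\eta(x_n)=0$. If instead $t=x_k$, then $s\eta(x_k)=\rho(x_k)\ge1$. ∎

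**Proof of Lemma 4.2.** Let $q(z)$ be the infimum of $\sum_{j\ge1}|a_j|\sqrt{w_j^2+b_j^2}$ over admissible networks with fitted vector $z$. Rescaling neurons shows that it is also the infimum of $\frac12\|\theta\|^2$. Allowing constant neurons, the admissible neurons with $w^2+b^2=1$ form a compact set. By Carathéodory's theorem, the infimum is therefore attained when it is finite. The function $q$ is a seminorm on a subspace, is infinite elsewhere, and vanishes on affine vectors.

Minimizing (1) amounts to minimizing $\|y-z\|^2+2\lambda q(z)$. A minimizer exists, and $\nu=r/\lambda\in\partial q(z)$. When $\lambda=0$ and $K=\mathbb R$, the function $q$ is finite and we take any $\nu\in\partial q(y)$.

In both cases $\langle\nu,v\rangle\le q(v)$ for all $v$, with equality at $z$. Testing on affine vectors and on single neurons gives $\sum_k\nu_k(x_k,1)=0$ and $|\eta|\le\rho$ on $K$. Minimality gives $a_j^2=w_j^2+b_j^2$. Equality at $z$ then forces $w_j\neq0$ and $s\eta(t)=\rho(t)$ for every nonzero neuron.

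If $t$ is a local maximum of $s\eta-\rho$, then $s\rho'(t)$ lies between the one-sided derivatives of $\eta$, which is (5). Reversing the computation in Lemma 4.1 gives (2). For $K=\mathbb R$ the local maximum condition is automatic. ∎

**Proof of Lemma 4.3.** If $d_k>d_{k-1}$, then $(x_{k-1},x_{k+1})$ contains a convex kink. If $d_k<d_{k-1}$, it contains a concave one. By Lemma 4.1, the signs of $\eta$ at $x_{i-1},x_i,x_{i+1},x_{i+2}$ are therefore $+,-,-,+$. The same lemma shows that cells $i-1$ and $i+1$ have no interior kink.

Suppose $x_i$ is a kink, necessarily concave. The function $\eta+T_{x_i}$ is positive at $x_{i-1}$ and zero at $x_i$, so its left derivative at $x_i$ is negative. By (5), its right derivative is nonnegative. Thus $\eta\ge-T_{x_i}>-\rho$ on $(x_i,x_{i+1}]$. Then $(x_i,x_{i+2})$ contains no concave kink, contradicting $d_i>d_{i+1}$.

In the same way, $x_{i+1}$ is not a kink. So $(x_{i-1},x_{i+2})$ contains exactly one kink, which is concave and interior to cell $i$. The formula follows. ∎

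**Proof of Lemma 4.4.** The weights lie in $[0,1]$, vanish outside $[t_0,t]$, and equal one on $(t_0,t)$. Unless both endpoints are infinite, subtracting two instances of (5) gives
$$\sum_j\omega_j\nu_j(x_j-\xi)\ge1/\sqrt2\qquad\text{for all }\xi\in[0,1]. \tag{6}$$
Here an infinite endpoint contributes zero, by (2). If both are infinite, then $\omega=1$ and the sum is zero. In either case $\omega$ has at least two nonzero entries, since otherwise some $\xi=x_j$ would violate (6).

The slope of $P_\omega z$ is an average of chord slopes of $f$ within $[t_0,t]$, where $f$ is concave. It is therefore at least $f'(t^-)$. Moreover,
$$(P_\omega y)'-(P_\omega z)'=\frac\lambda S\sum_j\omega_j\nu_j(x_j-\bar x).$$
Together with (6), this proves the first inequality.

For the second, note that for every vector $v$,
$$P_\omega v(x_k)=\frac{x_k-\bar x}{S}\sum_j\omega_jv_j(x_j-\xi),\qquad \xi=\bar x-\frac S{W(x_k-\bar x)} .$$
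We have $\xi\le1$, and $\xi\ge0$ because $\sum_j\omega_jx_j(x_k-x_j)\ge0$. Taking $v=r=\lambda\nu$ gives $P_\omega z(x_k)\le P_\omega y(x_k)$.

It remains to show that $e=f-P_\omega z$ satisfies $e(x_k)\le0$. This function is concave on $[t_0,t]$ and $\omega$-orthogonal to affine functions. If $e(x_k)>0$, then $e$ is negative at some earlier support point, so it has a zero $\xi'$ between the two. By concavity, $e(x)(x-\xi')\ge0$ on the support of $\omega$, strictly at $x_k$. This contradicts orthogonality. ∎

## Appendix B. Upper Bounds

Put $\kappa=n\lambda$. Let $N_k$ be the least $N\ge1$ such that, for all $m\ge N$,
$$\sum_{j=1}^mX_{k-j}\in[0.9m,1.1m],\qquad \sum_{j=0}^{m-1}X_{k+j}\in[0.9m,1.1m],\qquad \sum_{|j|\le m}\epsilon_{k+j}^2\le12\sigma^2m .$$
By Chernoff bounds, $N_k$ has an exponential tail with universal constants. For a large universal $C_0$, define
$$Z_k=\|f^*\|_\infty+G+C_0\sigma\sqrt{N_k},$$
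$$U_i=C_0\sigma\sqrt{N_i}\Big(1+\frac1{X_{i-2}+X_{i-1}}\Big),\qquad U'_i=C_0\sigma\sqrt{N_{i+1}}\Big(1+\frac1{X_{i+1}+X_{i+2}}\Big),$$
$$V_i=X_i\big[\phi(A_i,U_i')+\phi(U_i,A_i')+\phi(U_i,U_i')\big].$$
These are fixed functions of the shifted i.i.d. sequence, so the ergodic theorem applies to them. None of them depends on the network or on $\lambda$.

For $x$ in cell $i$, let the *overshoot* $O_f(x)$ be the distance from $f(x)$ to the interval with endpoints $z_i$ and $z_{i+1}$. Let $I(f)$ be the set of cells with an interior kink. We prove the next two lemmas after the theorems.

**Lemma B.1.** Every $f\in\mathcal F_\lambda$ has the following properties.

1. If $k\in\{1,n\}$, or if $(x_{k-1},x_{k+1})$ contains a concave kink, then $z_k\le Z_k$. The same holds for $-f$.
2. $O_f$ vanishes on cells outside $I(f)$. On cell $i\in I(f)$, it lies below a tent of height $\min\{H_i,D_i/\kappa\}+V_i$.
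3. The intervals $[0,x_1]$ and $[x_n,1]$ contribute $O_{\mathbb P}(1/n)$ to $\mathcal R_p(f)$, uniformly in $f$ and $\lambda$.

Moreover, $\mathbb E[X_iV_i^2]\le C\sigma^2$ for a universal $C$.

**Lemma B.2.** W.h.p., all $f\in\mathcal F$ satisfy $\sum_{k=1}^n(X_{k-1}+X_k)z_k^2\le Cn$.

### B.1 Proof of Theorem 1

Put $e_k=z_k-f^*(x_k)=\epsilon_k-r_k$. On cell $i$,
$$|f-f^*|\le O_f+|e_i|+|e_{i+1}|+G\ell_i .$$
Since $\mathbb E\epsilon^2<3\sigma^2$, w.h.p. $\frac1n\sum_ke_k^2\le6\sigma^2+2\tau(f)$ for all $f$. Let $p'=2/(2-p)$ and recall that $(\mathbb EX_0^{p'})^{1/p'}\le p'$. By Hölder's inequality and the law of large numbers, w.h.p.
$$\frac1n\sum_iX_i\big(|e_i|^p+|e_{i+1}|^p\big)\le4p'\,\big(6\sigma^2+2\tau(f)\big)^{p/2}.$$

Integrating (4) gives
$$\mathbb E[X_iH_i^p]\le\frac2{2-p}\,\mathbb E[X_iB_i^{p/2}]\le\frac{C\sigma^p}{2-p}.$$
By Lemma B.1 and the ergodic theorem, w.h.p.
$$\int_{x_1}^{x_n}O_f^p\le\frac1\Gamma\sum_iX_i(H_i+V_i)^p\le\frac{C\sigma^p}{2-p}.$$
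These constants are universal. The terms $G\ell_i$ and the two end intervals contribute $o_{\mathbb P}(1)$. ∎

### B.2 Proof of Theorem 3

On cell $i$ we have $|f-f^*|\le O_f+\max\{|z_i|,|z_{i+1}|\}+\|f^*\|_\infty$. Combine Lemmas B.1 and B.2 with Minkowski's inequality and the ergodic theorem. W.h.p., for all $\lambda$ and all $f\in\mathcal F_\lambda$,
$$\mathcal R_2(f)^{1/2}\le\Big(\frac1{3\Gamma}\sum_{i\in I(f)}X_i\min\{H_i,D_i/\kappa\}^2\Big)^{1/2}+C. \tag{7}$$

If $1/\kappa\le\sqrt n$, let $h$ be the least dyadic number with $h\ge\max\{2,1/\kappa\}$. Otherwise let $h$ be the least dyadic number with $h\ge\sqrt{n\log n}$. In the second case, $\max_{i\le n}H_i\le h$ w.h.p., by (4).

In both cases each summand in (7) is at most $Y_i^h$, and $\log h\le(1+o(1))L(\kappa)+C$. Lemma 3.1 bounds the sum. We then square (7), using $(u+C)^2\le(1+\delta)u^2+C_\delta$, and rename $\delta$. ∎

### B.3 Proofs of the lemmas

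**Proof of Lemma B.1.** We begin with estimates for a window. Consider weights supported on $\{k-m,\dots,k\}$, where $m\ge1$, that equal one at the interior indices and have $\omega_k\ge\frac12$. Then
$$Q:=\sum_j\omega_j\epsilon_j^2\le12\sigma^2\max\{m,N_k\}.$$
Cauchy–Schwarz, and the fact that $P_\omega$ is an orthogonal projection, give
$$|(P_\omega\epsilon)'|\le\sqrt{Q/S},\qquad |P_\omega\epsilon(\bar x)|\le\sqrt{Q/W},\qquad|P_\omega\epsilon(x_k)|\le\sqrt{2Q}. \tag{8}$$
The least-squares line of $f^*$ has slope at most $G$ in absolute value, and is bounded by $\|f^*\|_\infty+G$ on $[0,1]$.

Call the window *long* if $m\ge100N_k$. In that case the points $x_{k-j}$ with $m/10\le j\le m/5$ lie within $0.22m/\Gamma$ of $x_k$. Those with $m/2\le j<m$ lie at least $0.45m/\Gamma$ from it. Thus, for a universal $c>0$,
$$S\ge cm^3/\Gamma^2,\qquad W\ge m/2,\qquad|x_k-\bar x|\le1.1m/\Gamma. \tag{9}$$
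For long windows, (8) and (9) give $|(P_\omega\epsilon)'|\le C\sigma\Gamma/m$ and $|P_\omega\epsilon(x_k)|\le C\sigma$. For the other windows, $Q\le1200\sigma^2N_k$. In all cases $|P_\omega y(x_k)|\le Z_k$.

*Part 1.* Let $t\in(x_{k-1},x_{k+1})$ be a concave kink. By Lemma 4.1, this interval contains no convex kink. If $\chi_k^t\le\frac12$, the window of Lemma 4.4 ends at $k$ and has $\omega_k\ge\frac12$. Otherwise the mirror window starts at $k$ and has $\omega_k\geq\frac12$. Either way, $z_k\le P_\omega y(x_k)\le Z_k$. For $k=n$ use $t=+\infty$, and for $k=1$ use its mirror image.

*Part 2.* The overshoot vanishes on a cell where $f$ is monotone. By symmetry, it suffices to treat an interior concave kink $t$ with slopes $\Gamma\alpha>0$ and $-\Gamma\alpha'<0$. Then $O_f$ lies below a tent of height $X_i\phi(\alpha,\alpha')$.

The window of Lemma 4.4 is $\{i-m,\dots,i\}$, and only its first weight can differ from one. We bound $(P_\omega y)'-\lambda/(\sqrt2S)$ in three cases, using $G\le\sigma\Gamma$ and $\sqrt2\,\Gamma\ge n$.

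- If $m=1$, then $S\le\ell_{i-1}^2/2$. The quantity is at most $G+\Gamma(\Delta_{i-1}/X_{i-1}-\kappa/X_{i-1}^2)$.
- If $\omega_{i-2}=1$, then $S\ge(\ell_{i-2}+\ell_{i-1})^2/2$. By the window estimates, the quantity is at most $\Gamma U_i$.
- If $m=2$ and $\omega_{i-2}<1$, the quantity is a ratio of two affine functions of $\omega_{i-2}$. Its denominator is $WS=\sum_{j<l}\omega_j\omega_l(x_j-x_l)^2$, which is positive on $[0,1]$. The quantity is therefore monotone in $\omega_{i-2}$, and is bounded by one of the previous two cases.

Maximizing the first bound over $X_{i-1}$, and repeating the argument on the right, gives
$$\alpha\le\min\Big\{\frac{(\Delta_{i-1})_+}{X_{i-1}},\frac{\Delta_{i-1}^2}{4\kappa}\Big\}+U_i,\qquad \alpha'\le\frac{(-\Delta_{i+1})_+}{X_{i+1}}+U_i' .$$
Terms with $\kappa=0$ in the denominator are read as $+\infty$. The function $\phi$ is nondecreasing and subadditive in each variable, and $\phi(u,v)\le u$. Part 2 follows.

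*Part 3.* The same slope bound with $t=+\infty$, applied to $\pm f$, gives $|f|\le Z_n+X_n(A_n+U_n)$ on $[x_n,1]$. The law of this bound does not depend on $n$, and $\ell_n=O_{\mathbb P}(1/n)$. The left end is symmetric.

*The moment bound.* Use $\phi(u,v)^2\le u^{2/3}v^{4/3}$. Up to reflection and a constant, each of the three terms in $X_iV_i^2$ is at most
$$\big(1+X_{i-1}^{-1}\big)^{2/3}\big(1+(X_{i+1}+X_{i+2})^{-1}\big)^{4/3}$$
times a variable with $L^5$ norm at most $C\sigma^2$. The two displayed factors are independent, and each lies in $L^{5/4}$. Hölder's inequality finishes the proof. ∎

**Proof of Lemma B.2.** Fix $u>0$ and a maximal run $J$ of consecutive indices with $z_j>u$. Let $k$ be the first maximizer of $z$ on $J$. Either $k\in\{1,n\}$ or $d_{k-1}>0\ge d_k$. So $Z_k>u$, by Lemma B.1. By the definition of $N_k$,
$$\sum_{j\in J}(X_{j-1}+X_j)\le5(|J|+N_k).$$
Summing over the runs gives
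$$\sum_j(X_{j-1}+X_j)\mathbf 1\{z_j>u\}\le5\sum_j\mathbf 1\{z_j>u\}+5\sum_kN_k\mathbf 1\{Z_k>u\}.$$
Integrate against $2u\,du$ and add the same estimate for $-f$. The sum in the lemma is then at most $5\|z\|^2+10\sum_kN_kZ_k^2$. By (3) and the ergodic theorem, this is at most $Cn$ w.h.p. ∎

## Appendix C. Lower Bounds

Fix $\gamma\in(0,\frac1{10})$. For $3\le i\le n-3$, let $E_i$ be the event that

- $|\epsilon_k|\le1/\gamma$ for $i-2\le k\le i+3$;
- $|\Delta_{i-1}|\ge\gamma$ and $|\Delta_{i+1}|\ge\gamma$;
- $X_k\in[\gamma,1/\gamma]$ for $k\in\{i,i\pm2,i\pm3\}$.

This event does not involve $X_{i\pm1}$. Define
$$\tilde Y_i^h=X_i\min\{H_i,h\}^2\,\mathbf 1\big\{E_i,\ H_i\ge10\gamma^{-3},\ \min(X_{i-1},X_{i+1})\ge6\gamma^{-2}/h\big\}.$$
Say that $f$ *fits* $i$ if $|r_k|\le\gamma^2$ for $i-2\le k\le i+3$.

**Lemma C.1.** If $f\in\mathcal F$ fits $i$, then
$$\int_{x_i}^{x_{i+1}}|f-f^*|^2\ge\frac{(1-4\gamma)^2}{3\Gamma}\,\tilde Y_i^h .$$

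*Proof.* We may assume that $\tilde Y_i^h>0$ and, by symmetry, that $\Delta_{i-1}>0>\Delta_{i+1}$. Since $G\ell_k\le\gamma^2$ for large $n$, we have $|z_{k+1}-z_k-\Delta_k|\le3\gamma^2$ for $|k-i|\le2$. Hence
$$d_{i-1}\ge(1-3\gamma)\Gamma A_i,\qquad -d_{i+1}\ge(1-3\gamma)\Gamma A_i',\qquad |d_{i-2}|,|d_i|,|d_{i+2}|\le3\Gamma\gamma^{-2}.$$
Also $A_i,A_i'\ge H_i/X_i\ge10\gamma^{-2}$, so Lemma 4.3 applies. On cell $i$, the function $f-f^*+2/\gamma$ therefore lies above a tent of height $(1-3\gamma)H_i$. The root mean square of $f-f^*$ on the cell is at least
$$(1-3\gamma)H_i/\sqrt3-2/\gamma\ \ge\ (1-4\gamma)H_i/\sqrt3 .\qquad∎$$

**Lemma C.2.** Let $\delta>0$, and let $\gamma$ be sufficiently small in terms of $\delta$. Then w.h.p., for all dyadic $h\in[2,\sqrt n]$,
$$\frac1n\sum_i\tilde Y_i^h\ge(3\mu^2-\delta)\log h-C_\gamma .$$

*Proof.* On $E_i$, the triangle $\{H_i>u\}$ has legs of length at most $2\gamma^{-2}/u$. The density on it is at least $1-C_\gamma/u$. The constraints on $X_{i\pm1}$ remove area at most $C_\gamma/(uh)$. What remains has $\mathbb P_i$-probability at least
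$$B_iu^{-2}-C_\gamma\big(u^{-3}+(uh)^{-1}\big).$$
Integrating against $2u\,du$ over $[10\gamma^{-3},h]$ gives
$$\mathbb E\tilde Y_i^h\ge2\,\mathbb E[X_iB_i\mathbf 1_{E_i}]\log h-C_\gamma .$$
If the range of integration is empty, this holds after enlarging $C_\gamma$. As $\gamma\to0$, the coefficient of $\log h$ increases to $3\mu^2$, by (4). Now apply Lemma 3.1. ∎

### C.1 Proof of Theorem 2

Let $h$ be the largest dyadic number with $h^2\le\min\{1/\tau(f),n\}$. If $h<2$, the claim holds for large $C_\delta$, so assume $h\ge2$.

At most $n\tau\gamma^{-4}$ residuals exceed $\gamma^2$ in absolute value. So $f$ fits all but at most $6n\tau\gamma^{-4}$ indices. Each index has $\tilde Y_i^h\le h^2/\gamma$, so those not fitted contribute at most $6n\gamma^{-5}$ to the sum. Lemmas C.1 and C.2 give
$$\mathcal R_2(f)\ge\frac{(1-4\gamma)^2n}{3\Gamma}\Big((3\mu^2-\delta)\log h-C_\gamma-6\gamma^{-5}\Big).$$
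Choose $\gamma$ small in terms of $\delta$, and use $\log h\ge\frac12\log\min\{1/\tau,n\}-\log2$. ∎

### C.2 Proof of Theorem 4

By Lemma 4.2, $|\eta|\le\sqrt2$ on $[0,1]$. Since $\nu_k$ is the slope jump of $\eta$ at $x_k$,
$$|r_k|\le3\kappa\,\big(1/X_{k-1}+1/X_k\big). \tag{10}$$

*The risk in terms of $\lambda$.* Let $h$ be the largest dyadic number with $h\le\min\{1/\kappa,\sqrt n\}$. If $h\ge6\gamma^{-3}$, then (10) shows that $\hat f_\lambda$ fits every $i$ with $\tilde Y_i^h>0$. For small $\gamma$, Lemmas C.1 and C.2 then give
$$\mathcal R_2(\hat f_\lambda)\ge(\mu^2-\delta)L(\kappa)-C_\delta .$$
For smaller $h$ this bound is trivial. Theorem 3 supplies the matching upper bound.

*An upper bound on the training error.* Fix $\beta\in(0,1)$. By (3),
$$\|r\|^2\le\sum_k(2r_ky_k-r_k^2)\le\sum_k\min\{y_k^2,2|r_ky_k|\}\le\sum_k|y_k|^{2-\beta}|2r_k|^\beta .$$
Insert (10) and $|y_k|\le\|f^*\|_\infty+|\epsilon_k|$. Since $\mathbb EX_0^{-\beta}<\infty$, the law of large numbers shows that w.h.p. $\tau\le C_\beta\kappa^\beta$ for all $\lambda$.

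*A lower bound on the training error.* Choose $c_0>0$ such that both $\epsilon>c_0$ and $\epsilon<-c_0$ have positive probability. For $v\le1$, call $k\in[2,n-2]$ *$v$-close* if
$$X_k\le v,\qquad X_{k-1}\ge1,\qquad\Delta_k\ge c_0,\qquad\Delta_{k-1}\le-c_0,\qquad\Delta_{k+1}\le-c_0 .$$
This event has probability of order $v$. By Chebyshev's inequality, w.h.p. there are at least $cnv$ such indices for every dyadic $v\in[\frac12n^{-1/2},1]$.

Suppose $k$ is $v$-close with $v\le\min\{\kappa,1\}$, and that $|r_{k-1}|,\dots,|r_{k+2}|\le c_0/3$. Then $d_k>0$ and $d_{k\pm1}<0$. By Lemma 4.1, $\eta(x_k)\ge1/\sqrt2$ and $\eta(x_{k+1})\le-1/\sqrt2$. Together with $\eta(x_{k-1})\le\sqrt2$, this gives
$$-\nu_k\ge\frac{\sqrt2}{\ell_k}-\frac1{\sqrt2\,\ell_{k-1}}\ge\frac1{\sqrt2\,\ell_k},\qquad\text{so}\qquad|r_k|\ge\frac\kappa{2X_k}\ge\frac12 .$$
Every such $v$-close index thus forces one of four adjacent residuals to be at least $\min\{c_0/3,1/2\}$ in absolute value. Hence $\tau\ge c\min\{\kappa,1\}$ whenever $\kappa\ge n^{-1/2}$.

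The two bounds on $\tau$ give
$$\beta L(\kappa)-C_\beta\le L(\tau)\le L(\kappa)+C\qquad\text{for all }\lambda .$$
For $\kappa<n^{-1/2}$ the second inequality is automatic. Taking $\beta$ close to one proves the statement for $L(\tau)$. ∎

## Appendix D. Proof of Theorem 5

The lower bound is Theorem 2. For the upper bound, we forbid kinks in windows around the tall spikes. We choose the windows so that the constrained minimizer is stationary for the unconstrained problem.

Let $m=\lceil\log^2n\rceil$, and let $h$ be the least dyadic number with $h\ge n^{\beta/2}\log^2n$. Call $i\in[2,n-2]$ *bad* if $H_i>h$. By (4), this has probability at most $C/h^2$. Group the bad indices into clusters by joining those at distance at most $10m$. Let $c_0$ be as in Appendix C.2. The following statements hold w.h.p.

1. There are at most $n^{1-\beta}/\log^3n$ bad indices, and none lies within $3m$ of either end. This follows from Markov's inequality.

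2. Every cluster spans $O(m)$ indices. To see this, fix an integer $l>1/\beta$. A cluster with at least $4l$ members contains $l$ members at mutual distance at least four, within a span of $40lm$. Their heights are independent. So such a cluster exists with probability at most $n(40lm)^l(C/h^2)^l=o(1)$.

3. Every block of $m$ consecutive indices contains an adjacent pair with $\epsilon_k<-c_0$ and $\epsilon_{k+1}>c_0$, and also a pair in the reverse order. Moreover, $\max_{k\le n}N_k=O(\log n)$. Both follow from union bounds.

4. For every window $\{k_-,\dots,k_+\}$ with $2m\le k_+-k_-\le Cm$, the ordinary least-squares line of $y$ is within $c_0/2$ of $f^*$ on $[x_{k_--1},x_{k_++1}]$.

To verify the fourth statement, condition on the inputs, which w.h.p. satisfy (9) for all these windows. At either endpoint, the least-squares line of the noise is a linear combination of the $\epsilon_k$. Its squared coefficients sum to $1/W+(x-\bar x)^2/S=O(1/m)$. It therefore exceeds $c_0/4$ in absolute value with probability $e^{-\Omega(m)}$, and there are $O(nm)$ windows. The least-squares line of $f^*$ is within $O(m/n)$ of $f^*$.

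**The network.** For each cluster with extreme indices $i_-\le i_+$, choose $k_-\in[i_--2m,i_--m]$ and $k_+\in[i_++m,i_++2m]$ such that
$$\epsilon_{k_-},\ \epsilon_{k_+}>c_0,\qquad\epsilon_{k_--1},\ \epsilon_{k_++1}<-c_0 .$$
These windows are disjoint and more than $6m$ indices apart. The least-squares line of each window passes below its two end labels and above the two labels just outside it.

Let $K$ be the complement of the intervals $(x_{k_-},x_{k_+})$, and let $f$ be the constrained minimizer from Lemma 4.2. Keep the sample fixed and let $\lambda\to0$. The attainable fitted vectors are exactly those that are affine on each window. So $z$ converges to the projection of $y$ on this subspace. That projection is the least-squares line on each window and equals $y$ elsewhere.

**Stationarity.** The local maximum condition of Lemma 4.2, and hence (5), holds for every neuron whose breakpoint is interior to $K$. It remains to check the window endpoints.

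Consider $k=k_-$. For small $\lambda$ we have $d_{k-1}>d_k$, so $f$ has a concave kink $t\in(x_{k-1},x_k]$. If $t<x_k$, then $\eta(x_k)=-T_t(x_k)$ by (5). If $t=x_k$, then $\eta(x_k)=-\rho(x_k)$. In both cases $\eta(x_k)<0$, so any neuron with breakpoint $x_k$ has sign $-1$.

For such a neuron, $\eta+\rho$ vanishes at $x_k$ and is nonnegative just to its left. On the right,
$$\eta'(x_k^+)=\eta'(x_k^-)+\frac{r_k}\lambda\ \ge\ -\frac{2\sqrt2}{\ell_{k-1}}+\frac{r_k}\lambda\ \longrightarrow\ +\infty,$$
because $r_k$ has a positive limit. Thus $x_k$ is a local maximum of $-\eta-\rho$ for small $\lambda$. The endpoint $k_+$ is symmetric. Therefore $f\in\mathcal F_\lambda$ for all sufficiently small $\lambda>0$.

**Training error and risk.** In the limit, each window contributes at most $\sum_{k=k_-}^{k_+}(y_k-f^*(x_{k_-}))^2$ to $\|r\|^2$. This is $O(m)$, by the bound on $N_{k_-}$. Other indices contribute nothing. So for small $\lambda$ and large $n$,
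$$\tau(f)\le Cn^{-\beta}/\log n\le n^{-\beta}.$$

No bad cell belongs to $I(f)$. Every summand in (7) is therefore at most $Y_i^h$. By Lemma 3.1, for every $\delta>0$, w.h.p.
$$\mathcal R_2(f)\le(\mu^2+\delta)\log h+C_\delta=(\mu^2+\delta)\Big(\frac\beta2+o(1)\Big)\log n .\qquad∎$$
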